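# A Counting Proof of the Worst-Case Upper Bound for (1, 2)-QSAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin showed that (1, 2)-QSAT with $m$ clauses can be solved in time $2^{m/2}$ up to a polynomial factor, a bound written there as $O(1.4142^m)$. We prove this in a few lines, with no recurrence and no case analysis. Only universal variables that occur with both signs need to be enumerated, and there are at most $m/2$ of them. The same count bounds the running time of Yin's own algorithm. As a separate addition, we prune the enumeration to obtain time $O(1.413^m)$. Hence the problem has an $O(1.4142^m)$ algorithm even when the decimal is read literally.

## 1 Introduction

(1, 2)-QSAT is the problem of evaluating a formula $\forall X\exists Y\varphi(X,Y)$ in which every clause has one universal literal and two existential literals. Creignou, Daudé, Egly and Rossignol [5] studied its phase transition and gave a proof that it is coNP-complete. They also noted that trying all assignments to $X$ solves it in time $O(2^{|X|}|\varphi|)$.

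Williams [8] gave upper bounds for quantified formulas in terms of the number $m$ of clauses. His bound for general CNF is $O(1.709^m)$. For $\forall\exists$ formulas in 3-CNF, it ranges from $O(1.840^m)$ to $O(1.415^m)$, depending on a clause-to-variable ratio.

For (1, 2)-QSAT, Yin [9, Theorem 2] stated the bound $O(1.4142^m)$ for a branching algorithm $S_m$. That proof uses four transformation rules and three branching cases, each leading to the recurrence $T(m)=2T(m-2)$. Thus 1.4142 stands for $\sqrt2$, and polynomial factors are suppressed.

In this paper we replace that analysis by one count. Theorem 1 gives the bound for the problem, and Theorem 2 gives it for $S_m$ itself. The ingredients are standard: the exhaustive algorithm of [5], and the monotone literal rule for universal variables (see [4]), which is also among the rules in [9]. Our point is that these two already suffice.

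The proof of Yin's theorem ends with Section 4. Section 5 proves a stronger bound, which removes both the rounding and the polynomial factor.

## 2 Basic Concepts

A *(1, 2)-QSAT formula* is $F=\forall X\exists Y\varphi$, where $\varphi$ is a conjunction of $m$ clauses $u\vee a\vee b$. Here $u$ is a literal over $X$, and $a,b$ are distinct literals over $Y$. We call $a\vee b$ the *existential part* of the clause. Variables that occur in no clause are ignored. A universal variable is *mixed* if it occurs both positively and negatively.

An assignment to some or all of $X$ *activates* a clause if it makes the universal literal false. It *deactivates* the clause if it makes that literal true. For a full assignment $\alpha$ to $X$, let $F_\alpha$ be the 2-CNF formula formed by the existential parts of the active clauses. We call $\alpha$ a *counterexample* if $F_\alpha$ is unsatisfiable. By definition, $F$ is false exactly when it has a counterexample.

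The only outside result we use is that satisfiability of a 2-CNF formula can be decided in linear time [2].

## 3 Algorithm $E_m$ for Solving (1, 2)-QSAT

The algorithm, shown in Figure 1, is exhaustive search over the mixed variables.

---

**Algorithm** $E_m(F)$

1. Set each universal variable that is not mixed so that it activates all its clauses.
2. **For** each extension $\alpha$ to the mixed variables: **if** $F_\alpha$ is unsatisfiable, **then return** *false*.
3. **Return** *true*.

---

**Fig. 1.** Algorithm $E_m$.

## 4 Complexity Analysis

**Theorem 1.** Algorithm $E_m$ decides (1, 2)-QSAT in $O(m\,2^{m/2})$ time, where $m$ is the number of clauses.

*Proof.* Resetting a variable as in line 1 can only add clauses to $F_\alpha$, so it turns a counterexample into a counterexample. Hence line 2 finds a counterexample whenever one exists.

Each mixed variable occurs in at least two clauses, and each clause contains only one universal variable. So there are at most $m/2$ mixed variables. Line 2 therefore makes at most $2^{m/2}$ tests, each in time $O(m)$. □

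The same count applies to Yin's algorithm [9, Fig. 2]. A call of $S_m$ does polynomial work, and changes the formula only by deleting clauses and literals. It then either stops or recurses on the two values of a universal variable. Each of its three branching cases requires that variable to occur with both signs.

**Theorem 2.** Algorithm $S_m$ runs in $2^{m/2}\,\mathrm{poly}(m)$ time.

*Proof.* The variables branched on along any path of the recursion are distinct mixed variables of the input. So the recursion tree is binary and has depth at most $m/2$. □

**Remark.** The base $\sqrt2$ is exact for $S_m$. Consider the true formula with universal variables $x_i$ and matrix

$$\bigwedge_{i=1}^{k}(x_i\vee y_i\vee z_i)\wedge(\neg x_i\vee\neg y_i\vee\neg z_i).$$

No transformation rule of [9] applies to it. After either value is given to $x_i$, the monotone literal rule deletes the resulting 2-clause and leaves the same formula with $k-1$ pairs. The tree thus has $2^k=2^{m/2}$ leaves. As a statement about $S_m$, the theorem of [9] must therefore be read with $\sqrt2=1.41421\ldots$ in place of 1.4142.

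## 5 Lowering the Base below 1.4142

We now show that line 2 of $E_m$ can skip enough assignments to lower the base. The method is to exclude one assignment on each of many disjoint small sets. Savings of this kind are familiar from exact algorithms on sparse graphs [3, 6].

First delete every clause that contains a complementary pair of literals. This preserves the truth value and does not increase $m$. Call a universal variable *simple* if it occurs exactly once with each sign. Exactly one of its two clauses is active, and flipping the variable deactivates only that clause.

A *pattern* is an assignment $\rho$ to at most three simple variables with one of the following properties.

- **(P1)** $\rho$ assigns a variable whose two clauses have the same existential part.
- **(P2)** $\rho$ activates three clauses that contain the same existential literal.
- **(P3)** For some existential literal $b$, $\rho$ activates a clause containing $b$ and deactivates every clause of $F$ containing $\neg b$.

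Property (P2) reflects the known fact that a literal occurs at most twice in a minimally unsatisfiable 2-CNF formula (see [1]). We reprove this below with the classical majority argument for 2-CNF [7].

**Lemma 1.** If a counterexample $\alpha$ extends a pattern $\rho$, then flipping a suitable variable of $\rho$ gives another counterexample.

*Proof.* For (P1), flipping the variable in question leaves $F_\alpha$ unchanged. Otherwise, let $M$ be a minimal set of active clauses whose existential parts are jointly unsatisfiable. It suffices to find a clause outside $M$ that $\rho$ activates, since flipping its universal variable keeps all of $M$ active.

For (P3), the literal $\neg b$ does not occur in $M$. Setting $b$ to true then harms no clause of $M$, so by minimality no clause containing $b$ is in $M$.

For (P2), suppose that all three clauses are in $M$, with existential parts $b\vee c_1$, $b\vee c_2$, $b\vee c_3$. By minimality, there is an assignment $\beta_i$ to $Y$ that falsifies $b\vee c_i$ and satisfies the parts of all other clauses of $M$. It makes $b$ false, so it makes $c_j$ true for $j\ne i$. The variable-by-variable majority of $\beta_1,\beta_2,\beta_3$ therefore satisfies $c_1,c_2,c_3$. Each remaining part is satisfied by all three $\beta_i$, so one of its two literals is true under at least two of them. Hence the majority satisfies all parts of $M$, a contradiction. □

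**Theorem 3.** (1, 2)-QSAT can be decided in $O(1.413^m)$ time, and hence in $O(1.4142^m)$ time with no suppressed polynomial factor.

*Proof.* Greedily choose a maximal family of patterns on pairwise disjoint sets of variables. There are $O(m^3)$ candidates, so this takes polynomial time. Run $E_m$ only on the assignments that extend no chosen pattern. This is correct, because Lemma 1 moves a counterexample off each chosen pattern in turn, without changing any variable outside that pattern.

Let $G$ be the set of simple variables that lie in no chosen pattern, and let $g=|G|$. Let $R$ be the set of the $r=m-2g$ clauses whose universal variable is not in $G$. By maximality, no pattern uses only variables of $G$. We first deduce that $r\ge m/17$.

For $x\in G$, let $L(x)$ be the set of existential literals in the two clauses of $x$. Call a literal *shared* if it lies in both clauses of some $x\in G$. By (P1), each $L(x)$ has at least three elements, and there are at most $g$ shared literals. By (P2), no literal lies in three of the sets $L(x)$. Their union $U$ thus has at least $3g/2$ elements.

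We claim that each $b\in U$ is shared or has its variable occurring in $R$. Suppose not. Then $b$ occurs in one or two clauses, which belong to distinct variables of $G$. Let $\rho$ be the assignment to these variables that deactivates these clauses.

- Suppose $\neg b$ occurs in a clause $C$. Then $C\notin R$ and $b\notin C$. So $\rho$ either activates $C$ already, or can be extended by one variable of $G$ to do so. This gives a pattern of type (P3) for the literal $\neg b$.
- Suppose $\neg b$ occurs nowhere. Then activating one clause containing $b$ gives a pattern of type (P3) for $b$.

Both cases contradict maximality, which proves the claim. At most $2r$ existential variables occur in $R$, so

$$3g/2\le |U|\le g+4r.$$

Hence $g\le 8r$ and $m=2g+r\le17r$.

The assignments to be tested form a Cartesian product, so they can be listed directly. Its factors are as follows.

- A variable of $G$ has two values.
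- A chosen pattern on $j\le3$ variables leaves $2^j-1\le7^{2j/6}$ choices, and accounts for $2j$ clauses of $R$.
- A mixed variable that is not simple has $2\le 7^{3/6}$ values, and accounts for at least three clauses of $R$.

No clause is counted twice, so the number of tests is at most

$$2^g\,7^{r/6}=2^{m/2}\left(\tfrac78\right)^{r/6}\le\left(\sqrt2\left(\tfrac78\right)^{1/102}\right)^m .$$

Finally, $\sqrt2\,(7/8)^{1/102}\le\sqrt2\,(1-1/816)<1.4125$. Each test takes time $O(m)$, so the total time is $O(1.413^m)$. □

## 6 Conclusion

The bound $2^{m/2}\,\mathrm{poly}(m)$ for (1, 2)-QSAT holds because at most $m/2$ universal variables occur with both signs. This count proves the bound both for direct enumeration and for Yin's algorithm. Skipping locally redundant assignments lowers the bound for the problem to $O(1.413^m)$. We have not tried to optimize this last constant.
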